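\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb,amsfonts}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\op}[1]{\Vert #1\Vert_{2\to 2}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{A Short Proof of the Restricted Isometry Property for Random Group Orbits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\pagestyle{plain}

\begin{abstract}
F\"uhr and Gilles established the restricted isometry property for measurements taken along the orbit of a random vector under a finite group. Their argument rests on the Krahmer--Mendelson--Rauhut bound for suprema of chaos processes. We give a direct proof in which this bound is replaced by a short lemma on a single quadratic form, followed by one union bound. The number of measurements we need is slightly smaller. The only exception is a degenerate case at sparsity one, where we show by example that the original condition has to be corrected.
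\end{abstract}

\section{Introduction}
Sparse recovery asks to reconstruct a vector $x\in\C^n$ with at most $s$ nonzero entries, written $\Vert x\Vert_0\leq s$, from the data
\[
y=\Phi x,
\]
where the \textit{measurement matrix} $\Phi\in\C^{m\times n}$ has few rows. Efficient reconstruction is guaranteed once the restricted isometry constants
\[
\delta_s=\max_{x\in D_{s,n}}\big\vert \Vert\Phi x\Vert_2^2-\Vert x\Vert_2^2\big\vert
\]
are small, where $D_{s,n}=\{x\in\C^n\mid \Vert x\Vert_2\leq 1,\ \Vert x\Vert_0\leq s\}$. A normalized Gaussian matrix achieves $\delta_s\leq\delta$ with $m$ of order $\delta^{-2}s\log(en/s)$, see \cite{FR}. Up to logarithmic factors, the same is true for random partial Fourier matrices \cite{RV08} and for partial random circulant matrices \cite{KMR}. F\"uhr and Gilles \cite{FG}, \cite{GF} extended the circulant case to orbits of arbitrary finite groups, and the purpose of this note is to simplify the proof of their theorem.

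We recall the setting. A unitary projective representation of a finite group $G$ assigns to each $g\in G$ a unitary matrix $\pi(g)\in\C^{n\times n}$ such that $\pi(g)\pi(h)$ and $\pi(gh)$ agree up to a scalar. We say that a real or complex random variable $X$ is $L$-subgaussian if $\Prob(\vert X\vert\geq t)\leq 2\exp(-t^2/(2L^2))$ for all $t>0$.

\begin{definition}\label{def:Phi}
Given such a representation $\pi$, a subset $\Omega=\{\omega_1,\ldots,\omega_m\}$ of $G$, and a random vector $\xi\in\C^n$ whose entries are independent and $L$-subgaussian with $\E\xi_j=0$ and $\E\vert\xi_j\vert^2=1$, put
\[
\Phi=\frac{1}{\sqrt m}\big(\pi(\omega_1)\xi\mid\cdots\mid\pi(\omega_m)\xi\big)^{\ast}\in\C^{m\times n}.
\]
\end{definition}

Section \ref{sect:rip} bounds the restricted isometry constants of $\Phi$. In Section \ref{sect:constant} we check that this gives \cite[Theorem 2]{FG}, apart from a degenerate case with $s=1$ in which that statement is false as printed. Throughout, $a\lesssim b$ stands for an inequality up to a factor depending at most on $L$.

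\section{The restricted isometry property}\label{sect:rip}

As in \cite{FG}, the representation and the sampling set enter through a single constant $C_{\Omega,\pi}$. Condition (\ref{eq:hyp}) below is the hypothesis of that paper, written in coordinates.

The proofs in \cite{FG}, \cite{GF} estimate Talagrand's $\gamma_2$-functional by an entropy integral and then invoke \cite[Theorem 3.1]{KMR}. The proof of the latter, which was streamlined by Dirksen \cite{Dirksen}, decouples the whole chaos process, treats its diagonal by passing to Gaussian variables and decoupling again, and bounds all moments by generic chaining. Lemma \ref{lem:key} makes these steps unnecessary. From \cite{KMR} and \cite{FG} we keep the matrices $A_x$ and the use of Maurey's empirical method \cite{Carl} at several scales. The idea of bounding $\delta_s$ in terms of itself is taken from \cite{RV08} and \cite{KMR}.

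\begin{theorem}\label{th:main}
For $\Phi$ from Definition \ref{def:Phi}, assume that
\begin{align}\label{eq:hyp}
\sum_{g\in\Omega}\vert(\pi(g)y)_j\vert^2\leq C_{\Omega,\pi}\Vert y\Vert_2^2
\end{align}
for all $y\in\C^n$ and $1\leq j\leq n$. Let $1\leq s\leq n$ and $\delta,\eta\in(0,1)$ satisfy
\begin{align}\label{eq:m}
m\geq c\,\delta^{-2}s\,C_{\Omega,\pi}\max\big\{(\log s\,\log n)^2,\ \log(n/\eta)\big\}
\end{align}
with a sufficiently large $c=c(L)$. Then $\Prob(\delta_s\leq\delta)\geq 1-2\eta$.
\end{theorem}

\begin{IEEEproof}
The plan is to move from $0$ to a net of $D_{s,n}$ in about $\log_2 s$ steps and to control the change of
\[
q(x)=\Vert\Phi x\Vert_2^2-\Vert x\Vert_2^2
\]
in each step. We quote two standard facts, the Hanson--Wright inequality and the matrix Hoeffding inequality.

\begin{theorem}\label{th:tools}
(a) \cite[Theorem 1.1, integrated]{RV13} If $X\in\R^n$ has independent, centered, $L$-subgaussian entries, $Q\in\R^{n\times n}$ and $t\geq1$, then
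\[
\big(\E\vert X^{\ast}QX-\E X^{\ast}QX\vert^t\big)^{1/t}\lesssim \sqrt t\,\Vert Q\Vert_F+t\op{Q}.
\]
(b) \cite[Theorem 1.3, applied to self-adjoint dilations]{Tropp} If $Z_1,\ldots,Z_N\in\C^{d_1\times d_2}$ are independent and centered with $\op{Z_l}\leq b$, then for $u>0$
\[
\Prob\Big(\Big\Vert\frac1N\sum_{l=1}^N Z_l\Big\Vert_{2\to2}\geq u\Big)\leq(d_1+d_2)\,e^{-Nu^2/(8b^2)}.
\]
\end{theorem}

Part (a) extends to complex $Q$ by taking real and imaginary parts. It also extends to our complex vector $\xi$. Indeed, let independent fair coins decide whether $\zeta_j=2\re\xi_j$ or $\zeta_j=2i\im\xi_j$. Then $\xi^{\ast}Q\xi$ is the average over the coins of $\zeta^{\ast}(Q-\frac12\operatorname{diag}Q)\zeta$. For fixed coins, this is a quadratic form in independent, centered, real $2L$-subgaussian variables, and both norms of its matrix are at most $\frac32$ times those of $Q$. Now (a), the triangle inequality in $L^t$ and Markov's inequality give a constant $K=K(L)$ such that for $t\geq 1$, with probability at least $1-e^{-t}$,
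\begin{align}\label{eq:HW}
\vert\xi^{\ast}Q\xi-\tr Q\vert\leq K\big(\sqrt t\,\Vert Q\Vert_F+t\op{Q}\big).
\end{align}

The obstacle is the term linear in $t$. It is the reason why the earlier analysis of circulant matrices in \cite{RRT} needs $m\gtrsim s^{3/2}$, see the discussion in \cite[Section 1.4]{KMR}. Our key step trades it for a random term of order $\sqrt t$. For the decoupled form such a bound is immediate by conditioning \cite[(3.2)]{KMR}. We obtain it for the form itself by setting aside the largest singular values, much as one does with the largest coefficients of a Rademacher sum \cite{MS}.

\begin{lemma}\label{lem:key}
Let $Q\in\C^{n\times n}$, $t\geq 1$ and $K'=2K+1$. With probability at least $1-2e^{-t}$,
\[
\vert\xi^{\ast}Q\xi-\tr Q\vert\leq K'\sqrt t\,\big(\Vert Q\xi\Vert_2+\Vert Q\Vert_F\big).
\]
\end{lemma}
\begin{IEEEproof}
At most $t$ singular values of $Q$ exceed $\Vert Q\Vert_F/\sqrt t$. Let $P$ be the orthogonal projection onto the span of their left singular vectors, and let $R=Q-PQ$. Then $\tr P=\Vert P\Vert_F^2\leq t$, $\op{R}\leq\Vert Q\Vert_F/\sqrt t$ and $\Vert R\Vert_F\leq\Vert Q\Vert_F$. By (\ref{eq:HW}) for $P$ and for $R$, with probability at least $1-2e^{-t}$,
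\[
\Vert P\xi\Vert_2^2\leq K't,\qquad \vert\xi^{\ast}R\xi-\tr R\vert\leq 2K\sqrt t\,\Vert Q\Vert_F.
\]
The remaining part $PQ$ is handled by Cauchy--Schwarz:
\[
\vert\xi^{\ast}PQ\xi\vert\leq\Vert P\xi\Vert_2\Vert Q\xi\Vert_2,\qquad \vert\tr PQ\vert\leq\sqrt t\,\Vert Q\Vert_F.
\]
Adding these estimates proves the lemma.
\end{IEEEproof}

For $x\in\C^n$ let $A_x\in\C^{m\times n}$ have the rows $m^{-1/2}x^{\ast}\pi(\omega_l)$. The map $x\mapsto A_x$ is conjugate linear. Since $A_x\xi=\overline{\Phi x}$ and each $\pi(\omega_l)$ is unitary,
\begin{align}\label{eq:A}
\Vert A_x\xi\Vert_2=\Vert\Phi x\Vert_2,\qquad \Vert A_x\Vert_F=\Vert x\Vert_2.
\end{align}
Put $\kappa=\sqrt{s\,C_{\Omega,\pi}/m}$. Assumption (\ref{eq:hyp}) says that $\op{A_{e_j}}\leq\kappa/\sqrt s$, so
\begin{align}\label{eq:op}
\op{A_x}\leq\kappa\Vert x\Vert_1/\sqrt s.
\end{align}
In particular, $\op{A_x}\leq\kappa$ on $D_{s,n}$.

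\begin{lemma}\label{lem:incr}
Fix $x,y\in D_{s,n}$ and $t\geq1$. With probability at least $1-2e^{-t}$,
\[
\vert q(x)-q(y)\vert\leq K'\sqrt t\,\op{A_{x-y}}\,(4+\delta_s).
\]
\end{lemma}
\begin{IEEEproof}
Apply Lemma \ref{lem:key} to $Q=A_{x-y}^{\ast}A_{x+y}$. By (\ref{eq:A}), for every value of $\xi$,
\begin{align*}
q(x)-q(y)&=\re(\xi^{\ast}Q\xi-\tr Q),\\
\Vert Q\Vert_F&\leq 2\op{A_{x-y}},\\
\Vert Q\xi\Vert_2&\leq 2\sqrt{1+\delta_s}\,\op{A_{x-y}},
\end{align*}
and $2\sqrt{1+\delta_s}\leq 2+\delta_s$.
\end{IEEEproof}

It remains to choose the points that we pass through. Both of the following constructions are classical.

\begin{lemma}\label{lem:nets}
(a) For $n\geq2$ and $k\geq1$ there is a set $T\subset D_{s,n}$ with $\log\vert T\vert\lesssim 4^k\log^2n$ such that every $x\in D_{s,n}$ has some $x'\in T$ with $\op{A_{x-x'}}\leq2^{-k}\kappa$.

(b) There is a set $T\subset D_{s,n}$ with $\vert T\vert\leq(81n)^s$ such that $\delta_s\leq2\max_{T}\vert q\vert$ for every value of $\xi$.
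\end{lemma}
\begin{IEEEproof}
(a) Let $V$ consist of the $4n$ vectors $\pm\sqrt{2s}\,e_j$, $\pm i\sqrt{2s}\,e_j$. Any $x\in D_{s,n}$ satisfies $\sum_j(\vert\re x_j\vert+\vert\im x_j\vert)\leq\sqrt{2s}$, so it is the mean of a random vector $v\in V$. By (\ref{eq:op}), $\op{A_{v-x}}\leq3\kappa$. Let $z$ be the average of $N=\lceil900\cdot4^k\log n\rceil$ independent copies of $v$. All matrices $A_y$ map into the span of the $n^2$ columns of $A_{e_1},\ldots,A_{e_n}$, so Theorem \ref{th:tools}(b) applies with $d_1\leq n^2$ and yields
\[
\Prob\big(\op{A_{z-x}}\geq2^{-k-1}\kappa\big)\leq(n^2+n)\,n^{-3}<1.
\]
Thus, in the norm $y\mapsto\op{A_y}$, the balls of radius $2^{-k-1}\kappa$ around the at most $(4n)^N$ possible averages cover $D_{s,n}$. Form $T$ by picking one point of $D_{s,n}$ from each ball that contains one.

(b) By comparison of volumes, the Euclidean unit ball of $\C^s\cong\R^{2s}$ contains a $\frac14$-net with at most $9^{2s}$ points. Let $T$ be the union of such nets over all supports $S$ of size $s$. If $x\in D_{s,n}$ is supported in $S$ and $x'$ is a nearest point of the net for $S$, then
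\[
\vert q(x)-q(x')\vert=\vert\re\,(x-x')^{\ast}(\Phi^{\ast}\Phi-I)(x+x')\vert\leq\frac{\delta_s}{2},
\]
because the $S\times S$ block of $\Phi^{\ast}\Phi-I$ has norm at most $\delta_s$. Hence $\delta_s\leq\max_T\vert q\vert+\delta_s/2$.
\end{IEEEproof}

We can now finish the proof of Theorem \ref{th:main}, where we may assume $\eta<\frac12$. Let $r=1+\lfloor\log_2s\rfloor$ and $T_0=\{0\}$. Take $T_k$ from Lemma \ref{lem:nets}(a) for $1\leq k<r$, and $T_r$ from Lemma \ref{lem:nets}(b). For $1\leq k\leq r$ and each $x\in T_k$, fix $x'\in T_{k-1}$ with $\op{A_{x-x'}}\leq2^{1-k}\kappa$, and apply Lemma \ref{lem:incr} to this pair with
\[
t_k=\log\big(2^k\vert T_k\vert/\eta\big)\geq 1.
\]
The probability that any of these estimates fails is at most $\sum_k2\vert T_k\vert e^{-t_k}\leq2\eta$. If none fails, then
\[
\max_{T_k}\vert q\vert\leq\max_{T_{k-1}}\vert q\vert+2^{1-k}K'\kappa\sqrt{t_k}\,(4+\delta_s)
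\]
for $1\leq k\leq r$. Since $q(0)=0$ and $\delta_s\leq2\max_{T_r}\vert q\vert$, summation gives
\begin{align}\label{eq:self}
\delta_s\leq\varepsilon\,(4+\delta_s),\qquad\varepsilon=4K'\kappa\sum_{k=1}^r2^{-k}\sqrt{t_k}.
\end{align}
Now $\sqrt{t_k}\leq\sqrt{\log\vert T_k\vert}+\sqrt k+\sqrt{\log(1/\eta)}$. The quantity $2^{-k}\sqrt{\log\vert T_k\vert}$ is $\lesssim\log n$ for each of the at most $\log_2s$ indices $k<r$, and it is at most $\sqrt{\log(81n)}$ for $k=r$. By (\ref{eq:m}), therefore,
\[
\varepsilon\lesssim\kappa\Big(\log s\,\log n+\sqrt{\log(n/\eta)}\Big)\leq\frac{2\delta}{\sqrt c}.
\]
For large $c$ we get $\varepsilon\leq\delta/5$, and (\ref{eq:self}) turns into $\delta_s\leq4\varepsilon/(1-\varepsilon)\leq\delta$.
\end{IEEEproof}

\section{The factor $\log(s\,C_{\Omega,\pi})$}\label{sect:constant}

In \cite[Theorem 2]{FG}, the place of (\ref{eq:m}) is taken by the condition $m\geq c\,\delta^{-2}s\,C_{\Omega,\pi}M$, where
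\[
M=\max\big\{(\log(s\,C_{\Omega,\pi})\log n)^2,\ \log(1/\eta)\big\}.
\]
As observed in \cite{GF}, inserting $y=\pi(\omega_1)^{\ast}e_j$ into (\ref{eq:hyp}) shows that $C_{\Omega,\pi}\geq1$. The following comparison therefore covers every $s\geq2$.

\begin{proposition}\label{prop:compare}
If $s\,C_{\Omega,\pi}\geq2$, then the maximum in (\ref{eq:m}) is at most $5M$. In this case Theorem \ref{th:main} implies \cite[Theorem 2]{FG}.
\end{proposition}
\begin{IEEEproof}
From $C_{\Omega,\pi}\geq1$ we get $(\log s\,\log n)^2\leq M$. Since $(\log2)^3>\frac14$, every integer $n\geq1$ satisfies $\log n\leq4(\log2\,\log n)^2\leq4M$. Hence $\log(n/\eta)\leq5M$.
\end{IEEEproof}

The threshold $2$ may be replaced by any fixed number greater than $1$ if the factor $5$ is adjusted. What is left is the case where $s=1$ and $C_{\Omega,\pi}$ equals or approaches $1$, so that the first term of $M$ degenerates. Theorem \ref{th:main} still applies there and asks for $m$ of order $\delta^{-2}\log(n/\eta)$. Circulant matrices show that this $\log n$ cannot be dropped.

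\begin{proposition}\label{prop:example}
Let $G=\Z_n$ act on $\C^n$ by cyclic shifts, let $\Omega=\{0,\ldots,m-1\}$, and let $\xi$ be a real standard Gaussian vector. Then (\ref{eq:hyp}) holds with $C_{\Omega,\pi}=1$. If $n\to\infty$ and $m\leq\frac15\log n$, then $\Prob(\delta_1<3)\to0$.
\end{proposition}
\begin{IEEEproof}
The first claim holds because $\sum_{g\in\Z_n}\vert y_{j-g}\vert^2=\Vert y\Vert_2^2$. Next, $\Vert\Phi e_j\Vert_2^2$ is the average of $\xi_l^2$ over a window of $m$ consecutive indices, and there are $\lfloor n/m\rfloor$ disjoint windows. If $\vert\xi_l\vert\geq2$ throughout one of them, then $\delta_1\geq3$. Since $\Prob(\vert\xi_l\vert\geq2)>e^{-4}$, independence gives
\[
\Prob(\delta_1<3)\leq(1-e^{-4m})^{\lfloor n/m\rfloor}\leq\exp\big(-n^{-4/5}\lfloor n/m\rfloor\big),
\]
which tends to $0$.
\end{IEEEproof}

For $s=C_{\Omega,\pi}=1$ and, say, $\delta=\eta=\frac14$, the condition of \cite{FG} is met by a number $m$ that does not depend on $n$, and Proposition \ref{prop:example} rules out the conclusion. Replacing $\log(1/\eta)$ by $\log(n/\eta)$ in $M$ repairs the statement. The repaired statement follows from Theorem \ref{th:main} for all values of the parameters, even with $\log s$ in place of $\log(s\,C_{\Omega,\pi})$.

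\end{document}
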